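\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\disp}{disp}
\DeclareMathOperator{\pr}{pr}

\title{Minimal dispersion for intersections\\ of many spherical caps}
\author{Claude}
\date{Autonomous unpublished manuscript}

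\begin{document}
\maketitle

\begin{abstract}
Let $\disp_{\cL_k}(n,d)$ be the minimal dispersion of $n$ points on the sphere $\Sp^d$ with respect to intersections of $k$ caps. Random points are known to give $n\cdot\disp_{\cL_k}(n,d)\le Cdk\ln k\ln n$ for $k\ge2$. For a single cap, well placed points avoid the factor $\ln n$. We show that for many caps no point set avoids it, while the factors $d$ and $\ln k$ can be removed. More precisely, if $d\ge3$, $n\ge n_0(d)$ and $\ln n\le k\le n^{1/d}$, then $n\cdot\disp_{\cL_k}(n,d)$ is of order $k\ln n$ with absolute constants, and random points attain this order. With constants depending on $d\ge3$, the order is $k\ln(en/k)$ whenever $2\le k\le n$ and $k^{\lceil d/2\rceil-1}\ge\ln(en/k)$. The lower bounds come from products of polygons and the problem of Zarankiewicz.
\end{abstract}

\section{Introduction and results}

Let $\sigma$ be the normalized Lebesgue measure on the unit sphere $\Sp^d\subset\R^{d+1}$, let $\cC$ be the family of closed spherical caps, and put
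\[
\cL_k=\{C_1\cap\dots\cap C_k\colon C_1,\dots,C_k\in\cC\}.
\]
Thus a member of $\cL_k$ is what remains of the sphere after at most $k$ open caps are deleted. The dispersion of a finite set $P\subset\Sp^d$ and the minimal dispersion with respect to this family are
\begin{align*}
\disp_{\cL_k}(P)&:=\sup\{\sigma(L)\colon L\in\cL_k,\ L\cap P=\emptyset\},\\
\disp_{\cL_k}(n,d)&:=\inf_{x_1,\dots,x_n\in\Sp^d}\disp_{\cL_k}(\{x_1,\dots,x_n\}).
\end{align*}
Throughout, $c,C,C_0,C_1$ denote positive absolute constants and $c_d,C_d$ denote positive constants depending only on $d$. Their values may change between occurrences.

Dispersion on the sphere was considered by Rote and Tichy \cite{RT95} for slices and by Prochno and Rudolf \cite{PR24} for intersections of two caps. The quantity $\disp_{\cL_k}(n,d)$ was introduced by Litvak, Sonnleitner and Szczepanski. In \cite[Theorem~1.14]{LSS} they proved, for $d,k\ge2$, that
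\begin{equation}\label{eq:LSS}
n\cdot\disp_{\cL_k}(n,d)\le Cdk\ln k\,\ln\Big(\frac{n}{cdk\ln k}\Big)\qquad\text{for }n\ge Cdk\ln k.
\end{equation}
Their points are independent and uniformly distributed, and the tool is the $\eps$-net theorem \cite{BEHW,HW87}. In the other direction, an easy argument gives
\begin{equation}\label{eq:trivial}
n\cdot\disp_{\cL_k}(n,d)\ge k\qquad\text{for }n\ge k.
\end{equation}
Indeed, by averaging, a cap of any measure less than $k/n$ can be placed so that it contains at most $k-1$ of the $n$ points, and these can be deleted by arbitrarily small open caps.

For $k=1$ the logarithm of $n$ is caused only by randomness. Random points leave an empty cap of measure of order $(\ln n)/n$, see \cite{RS16}, whereas the coverings of B\"or\"oczky and Wintsche \cite{BW03} give $n\cdot\disp_{\cL_1}(n,d)\le Cd\ln d$, see \cite{LSS}. This suggests the following question: \emph{does a careful choice of points still beat a random one when many caps are intersected, and which of the factors in \eqref{eq:LSS} are really there?} Our main result answers it in a wide range of $k$.

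\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ and, for every $d\ge3$, a number $n_0(d)$ such that
\[
c\,k\ln n\le n\cdot\disp_{\cL_k}(n,d)\le C\,k\ln n
\]
whenever $n\ge n_0(d)$ and $\ln n\le k\le n^{1/d}$. Independent uniformly distributed points satisfy the upper bound with probability at least $1-1/n$.
\end{thm}

In this range random points are therefore optimal up to an absolute constant, and the order does not depend on the dimension. Both inequalities are special cases of more general estimates. We begin with the lower one.

\begin{thm}\label{thm:lower}
Let $d\ge3$.
\begin{enumerate}[label=(\roman*)]
\item If $k\ge C_d$ and $n\ge C_d\,k$, then
\[
n\cdot\disp_{\cL_k}(n,d)\ge c\,\min\Big\{dk^2,\ k\ln\frac nk\Big\}.
\]
\item If $1\le k\le n$, then
\[
n\cdot\disp_{\cL_k}(n,d)\ge c_d\,\min\Big\{k^{\lceil d/2\rceil},\ k\ln\frac{en}k\Big\}.
\]
\end{enumerate}
\end{thm}

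The logarithm in the $\eps$-net theorem is known to be necessary for several geometric families. See Pach and Tardos \cite{PT13} and Kupavskii, Mustafa and Pach \cite{KMP} for half-spaces, and Hoshen and Samotij \cite{HS26} for lines. In those results the measure lives on a finite set constructed for the purpose. They do not transfer to $\sigma$, as the case $k=1$ shows. For the Lebesgue measure on the cube, Bukh, Matou\v{s}ek and Nivasch \cite{BMN} obtained logarithmic factors for the family of stair-convex sets, and Tr\"odler, Volec and Vyb\'iral \cite{TVV} used extremal set theory to bound the dispersion for boxes in high dimension. We are not aware of an earlier lower bound for $n\cdot\disp_{\cL_k}(n,d)$ that is superlinear in $k$ in a fixed dimension.

The idea behind Theorem~\ref{thm:lower} is already visible on $\Sp^3\subset\IC^2$. A product of two polygons with $K$ corners each has $2K$ facets, but it can stick out of the unit ball in $K^2$ tiny places. The corners can be moved independently of one another. Keeping all $K^2$ places free of points then amounts to finding a complete bipartite subgraph in a dense graph, and the argument of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST} supplies the logarithm.

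Next we turn to upper bounds. For $d\ge4$ the VC-dimension of $\cL_k$ is indeed of order $dk\ln k$, by a theorem of Csik\'os, Mustafa and Kupavskii \cite{CMK} and stereographic projection. So a better estimate of this dimension will not improve \eqref{eq:LSS}. Using the geometry of the sphere instead, we replace the product $dk\ln k$ in front of $\ln n$ by the sum $k+d$.

\begin{thm}\label{thm:upper}
Let $d,k,n\ge2$. Then
\[
n\cdot\disp_{\cL_k}(n,d)\le C\,(k+d)\big(\ln n+d\ln(dk)\big).
\]
Independent uniformly distributed points satisfy this bound with probability at least $1-1/n$.
\end{thm}

The term $d\ln n$ may be compared with a result of Peres and Yang \cite{PY26}: the largest convex set avoiding $n$ random points in a $d$-dimensional convex body of unit volume has volume asymptotic to $d(\ln n)/n$. When $k$ is close to $n$, the following simpler estimate is better than Theorem~\ref{thm:upper}.

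\begin{prop}\label{pro:upper}
Let $d\ge2$ and $2\le k\le n$. Then
\[
n\cdot\disp_{\cL_k}(n,d)\le C\,dk\ln\frac{en}{k}.
\]
Independent uniformly distributed points satisfy this bound with probability at least $1-1/n$.
\end{prop}

Together with Theorem~\ref{thm:lower}~(ii), it determines the order in a fixed dimension for all but very small $k$.

\begin{cor}\label{cor:fixed}
Let $d\ge3$, $2\le k\le n$ and $k^{\lceil d/2\rceil-1}\ge\ln(en/k)$. Then
\[
c_d\,k\ln\frac{en}k\le n\cdot\disp_{\cL_k}(n,d)\le C\,dk\ln\frac{en}k.
\]
\end{cor}

For fixed $k$ and $n\to\infty$, Theorem~\ref{thm:lower}~(ii) gives the lower bound $c_dk^{\lceil d/2\rceil}$. The next observation explains this exponent.

\begin{prop}\label{pro:simplex}
Let $d\ge2$ and $k,n\ge1$. Then
\[
\disp_{\cL_k}(n,d)\le C_d\,k^{\lceil d/2\rceil}\,\disp_{\cL_{d+2}}(n,d).
\]
\end{prop}

\begin{rem}
We do not decide whether $n\cdot\disp_{\cL_k}(n,d)$ is bounded in $n$ for fixed $k\ge2$, and our lower bounds do not cover $d=2$. The first question is a spherical relative of Danzer's problem, see \cite{BW71,SW16}. If $d\ge3$ and the answer is positive for $k=d+2$, then Propositions~\ref{pro:upper} and~\ref{pro:simplex} show that Theorem~\ref{thm:lower}~(ii) is sharp for all $k\le n$, up to constants depending on $d$. Hence any improvement of its order would answer that question in the negative.
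\end{rem}

Section~\ref{sec:prelim} collects facts on volumes, random points and combinatorial boxes. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}. Theorem~\ref{thm:upper} and Proposition~\ref{pro:upper} are proved in Section~\ref{sec:upper}, and the remaining statements in Section~\ref{sec:rest}.

\section{Preliminaries}\label{sec:prelim}

We write $[N]=\{1,\dots,N\}$ and denote the geodesic distance by $\varrho$. The symbol $|\cdot|$ stands for the Euclidean norm and for cardinality.

\subsection{Volume bounds}

Let $d\ge2$ and let $V(\varphi)$ be the measure of a cap of geodesic radius $\varphi$. We take from \cite[Lemmas~2.1 and~2.6]{LSS} that
\begin{equation}\label{eq:V}
V(\varphi)\le\varphi^d\quad\Big(0<\varphi<\frac\pi2\Big),\qquad
\frac{V(\varphi')}{V(\varphi)}\le\Big(\frac{\varphi'}{\varphi}\Big)^d\quad(0<\varphi\le\varphi'\le\pi),
\end{equation}
and that for $\eps\in(0,\pi)$ the sphere has a geodesic $\eps$-net with at most $2(\pi/\eps)^d$ points. We also use that the one-dimensional marginals of $\sigma$ have density at most $\sqrt d$. The next lemma is a spherical version of a classical estimate for parallel sets, cf.\ Kneser \cite{Kne51}.

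\begin{lem}\label{lem:parallel}
Let $U$ be a finite union of open caps with radii at least $\varphi>0$. Let $U_t$ be the union obtained by increasing each radius by $t>0$. Then $\sigma(U_t)\le(1+t/\varphi)^d\sigma(U)$.
\end{lem}

\begin{proof}
Denote the centers and radii by $x_i$ and $\varphi_i$. Let $E_i$ be the set of $x$ for which $i$ is the smallest index minimizing $\varrho(x,x_i)-\varphi_i$. By the triangle inequality, $E_i$ contains every shortest arc from $x_i$ to a point of $E_i$. So $E_i$ meets each half great circle starting at $x_i$ in an initial arc, of length $r$ say. In polar coordinates around $x_i$, this direction contributes $V(\min\{r,\varphi_i\})$ to $\sigma(U\cap E_i)$ and $V(\min\{r,\varphi_i+t\})$ to $\sigma(U_t\cap E_i)$. Apply \eqref{eq:V}, average over the directions and sum over $i$.
\end{proof}

\subsection{Dispersion and inner approximations}

Let $\gamma\in(0,1)$. We call a finite family $\cN$ of measurable subsets of $\Sp^d$ an \emph{inner approximation at level $\gamma$} if all its members have measure at least $\gamma/2$ and every $L\in\cL_k$ with $\sigma(L)\ge\gamma$ contains one of them. This is the notion used in \cite{Lit21,LSS}, except that we do not require $\cN\subset\cL_k$. For independent uniformly distributed $X_1,\dots,X_n$ the union bound gives
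\begin{equation}\label{eq:union}
\IP\big[\disp_{\cL_k}(\{X_1,\dots,X_n\})>\gamma\big]\le|\cN|\,e^{-n\gamma/2}.
\end{equation}

\subsection{Empty combinatorial boxes}

A \emph{box} in $[N]^p$ is a set $A_1\times\dots\times A_p$ with arbitrary, possibly empty, sets $A_t\subset[N]$. Its \emph{sides} are the numbers $|A_t|$. We need the following form of the theorems of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST} and Erd\H{o}s \cite{Erd64}, and include the standard proof.

\begin{lem}\label{lem:box}
Let $p,K\ge2$ and $N>(4pK)^2$ be integers. Let $G\subset[N]^p$ satisfy $|G|\le\rho N^p$, where
\[
\rho\le\min\Big\{\frac12,\ \frac{\ln N}{8K^{p-1}}\Big\}.
\]
Then some box with all sides between $K/2$ and $K$ is disjoint from $G$.
\end{lem}

\begin{proof}
For every $t\in[p]$ draw $K$ elements of $[N]$ independently and uniformly. For $0\le t\le p$, consider the box formed by all draws in the first $t$ coordinates and by the first draw in each other coordinate. Let $I_t$ be the probability that this box misses $G$. Conditioning on the coordinates other than $t$ and using Jensen's inequality, we get $I_t\ge I_{t-1}^K$. Since $I_0\ge1-\rho$,
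\[
I_p\ge(1-\rho)^{K^p}\ge e^{-2\rho K^p}\ge N^{-K/4}.
\]
If a side is smaller than $K/2$, then more than $K/2$ draws in that coordinate repeat an earlier one. The probability that this happens in some coordinate is at most $p\,2^K(K/N)^{K/2}\le(4pK/N)^{K/2}<N^{-K/4}$.
\end{proof}

\section{Dispersion bounds via products of polygons}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. Fix $d\ge3$ and integers $p\ge2$, $m\ge1$ such that
\begin{equation}\label{eq:admissible}
\text{(a)}\ \ m(2p+1)\le d+1\qquad\text{or}\qquad\text{(b)}\ \ m=1\text{ and }2p=d+1.
\end{equation}
For each $d$ there are finitely many such pairs, so thresholds depending on $p$ and $m$ can be taken to depend on $d$ only. The geometric part of the proof is the following statement. It provides many grids of cells on the sphere, from which arbitrary boxes can be cut out with few caps.

\begin{prop}\label{pro:grid}
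There are $\kappa,h_0,K_0>0$, depending only on $d,p,m$, with the following property. Let $0<h\le h_0$, let $M\ge1$ be an integer and put
\[
N=\lfloor h^{-1/4}\rfloor,\qquad T=mM^d,\qquad v=\kappa M^{-d}h^{d-p/2}.
\]
Then there are measurable sets $E^-_{j,a}\subset E^+_{j,a}\subset\Sp^d$, $j\in[T]$, $a\in[N]^p$, such that:
\begin{enumerate}[label=(\roman*)]
\item the sets $E^+_{j,a}$ are pairwise disjoint and $v/3\le\sigma(E^-_{j,a})\le\sigma(E^+_{j,a})\le v$;
\item for every integer $K\ge K_0$ and all boxes $A_1,\dots,A_T\subset[N]^p$ with sides at most $K$, there is $L\in\cL_{3pKM^d}$ with
\[
\bigcup_{j\in[T]}\ \bigcup_{a\in A_j}E^-_{j,a}\ \subset\ L\ \subset\ \bigcup_{j\in[T]}\ \bigcup_{a\in A_j}E^+_{j,a}.
\]
\end{enumerate}
\end{prop}

The number of caps in (ii) does not contain the factor $m$. The reason is that each half-space will act on $m$ grids at once, through different blocks of coordinates. This gain makes the constant in Theorem~\ref{thm:lower}~(i) absolute. Separate blocks of coordinates serve a similar purpose in the constructions of finite sets in \cite{CMK,KMP}.

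Below, $h$ is sufficiently small in terms of $d$, and the constants in $O(\cdot)$ depend only on $d$. We put
\[
\eta=\frac1{4d},\qquad\delta=\frac{\eta}{4p},\qquad w=\sqrt{\delta h},\qquad\ell=h^{1/3}.
\]
Note that $w/\ell\to0$ and $N\ell\to0$ as $h\to0$. We identify $\IC$ with the Euclidean plane and first describe one polygon.

\begin{lem}\label{lem:polygon}
Let $A\subset[N]$ and $|A|\le K$. There are $u_1,\dots,u_{2K+1}\in\IC$ with $|u_\nu|\le2$ and $\operatorname{Re}u_\nu>0$ such that $g(\theta)=\max_\nu\langle u_\nu,e^{\ii\theta}\rangle$ satisfies, for $|\theta|\le1/4$,
\begin{enumerate}[label=(\roman*)]
\item $g(\theta)\ge1$;
\item $g(\theta)\le1+\delta h$ if $|\theta-a\ell|\le w$ for some $a\in A$;
\item $g(\theta)\ge1+\delta^{3/2}h^{5/6}/20$ if $|\theta-a\ell|>(1+\delta)w$ for all $a\in A$.
\end{enumerate}
\end{lem}

\begin{proof}
The points $a\ell\pm w$, $a\in A$, divide $[-\frac12,\frac12]$ into $|A|$ short intervals of length $2w$ and $|A|+1$ long intervals of length at least $\ell/2$. To each of these intervals $[\alpha,\beta]$ assign $u=e^{\ii(\alpha+\beta)/2}/\cos\frac{\beta-\alpha}2$, and repeat vectors if needed to obtain $2K+1$ of them. We have
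\[
\langle u,e^{\ii\theta}\rangle=1+\frac{2\sin\frac{\theta-\alpha}2\,\sin\frac{\beta-\theta}2}{\cos\frac{\beta-\alpha}2}.
\]
This is at least $1$ for $\theta\in[\alpha,\beta]$ and at most $1$ elsewhere in $[-\frac12,\frac12]$, which gives (i). On a short interval $g\le1/\cos w\le1+w^2$, which is (ii). In (iii), $\theta$ lies in a long interval, at distance at least $\delta w$ from both ends and at least $\ell/4$ from one of them. Hence $g(\theta)-1\ge2\cdot\frac{\delta w}{\pi}\cdot\frac{\ell}{4\pi}\ge\delta w\ell/20$.
\end{proof}

We now place $m$ grids on an auxiliary sphere. We describe case (a) of \eqref{eq:admissible}. In case (b) the same arguments apply with the variables $z,s,\xi$ omitted, $R=0$, $\psi=0$ and $\Gamma_1=\R^{d+1}$.

Write the points of $\R^{d+1}$ as $x=(y,z)$, where $y=(y_{j,t})_{j\in[m],t\in[p]}\in\IC^{mp}$ and $z\in\R^{d+1-2mp}$. By (a), $z$ has at least $m$ coordinates. Let
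\[
R=6m/\delta,\qquad\Sigma=\{x\colon|x|^2=R^2+p\}.
\]
For $j\in[m]$, let $b_j\in\Sigma$ be the point with $y_{j,1}=\dots=y_{j,p}=1$, $z_j=R$ and all other coordinates zero. The vectors $b_j$ are orthogonal, so the sets $W_j=\{x\in\Sigma\colon|x-b_j|<1/10\}$ are disjoint.

For a fixed $j$, put $s=R-z_j$ and let $\xi\in\R^{d-2p}$ consist of all real coordinates of $x$ other than $z_j$ and those of $y_{j,1},\dots,y_{j,p}$. The cone
\[
\Gamma_j=\{x\in\R^{d+1}\colon s\ge0,\ \|\xi\|_\infty\le2s\}
\]
is an intersection of at most $2d$ half-spaces. On $W_j$ we write $y_{j,t}=\sqrt{1+q_t}\,e^{\ii\theta_t}$, where $|q_t|\le1$ and $|\theta_t|\le1/4$. The equation of $\Sigma$ becomes
\begin{equation}\label{eq:sphere}
q_1+\dots+q_p=\psi,\qquad\text{where }\psi=2Rs-s^2-|\xi|^2.
\end{equation}
If $x\in\Gamma_j$ and $s<1/10$, then $s^2+|\xi|^2\le4ds^2\le Rs$. In particular, on $W_j\cap\Gamma_j$ we have
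\begin{equation}\label{eq:psi}
0\le Rs\le\psi .
\end{equation}
For $a=(a_1,\dots,a_p)\in[N]^p$ define the inner and the outer cell by
\[
\Pi^\pm_{j,a}=\big\{x\in W_j\cap\Gamma_j\colon|\theta_t-a_t\ell|\le(1\pm\delta)w,\ q_t\le(1\pm\eta)h\ \text{ for all }t\in[p]\big\}.
\]

\begin{lem}\label{lem:cells}
The cells $\Pi^+_{j,a}$ are pairwise disjoint. As $h\to0$, uniformly in $j$ and $a$, they shrink to $b_j$ and
\[
\vol_d(\Pi^\pm_{j,a})=(\kappa^\pm+o(1))\,h^{d-p/2},
\]
where $\kappa^\pm$ depend only on $d,p,m$ and $0<\kappa^-<\kappa^+<2\kappa^-$.
\end{lem}

\begin{proof}
Disjointness follows from $2(1+\delta)w<\ell$. By \eqref{eq:sphere} and \eqref{eq:psi}, all of $q_t,s,\xi$ are $O(h)$ on a cell, and $|\theta_t|\le2N\ell$. So the cells shrink to $b_j$.

In the variables $(\theta,q,s,\xi)$, the Lebesgue measure has constant density. The function $|x|^2$ has derivative $1$ with respect to $q_p$, and its gradient has constant length on $\Sigma$. By the coarea formula, the surface measure on $W_j$ is a constant multiple of $\dd\theta\dd q_1\cdots\dd q_{p-1}\dd s\dd\xi$.

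Put $H=(1\pm\eta)h$. In these coordinates a cell is the product of a $p$-dimensional cube of side $2(1\pm\delta)w$ and the $(d-p)$-dimensional set given by
\[
q_t\le H\ \ (t<p),\qquad\psi-\sum_{t<p}q_t\le H,\qquad\|\xi\|_\infty\le2s,\qquad0\le s<\tfrac1{10}.
\]
After division by $H$ the latter sets stay bounded. By dominated convergence, their volumes tend to that of the full-dimensional polytope given by $q_t\le1$, $2Rs-\sum_{t<p}q_t\le1$, $\|\xi\|_\infty\le2s$, $s\ge0$. This proves the asymptotic formula, with $\kappa^+/\kappa^-\le\big(\frac{1+\eta}{1-\eta}\big)^d<2$.
\end{proof}

Put $b_*=-(b_1+\dots+b_m)/\sqrt m\in\Sigma$ and $W_*=\{x\in\Sigma\colon|x-b_*|\le1/(2m)\}$. The cap $W_*$ is disjoint from $W_1,\dots,W_m$.

\begin{lem}\label{lem:polyhedron}
Let $A_j=A_{j,1}\times\dots\times A_{j,p}$, $j\in[m]$, be boxes with sides at most $K$. There is an intersection $Q$ of at most $p(2K+1)+2dm$ closed half-spaces such that $W_*\subset Q$ and, for every $j\in[m]$,
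\[
\bigcup_{a\in A_j}\Pi^-_{j,a}\ \subset\ Q\cap W_j\ \subset\ \bigcup_{a\in A_j}\Pi^+_{j,a}.
\]
\end{lem}

\begin{proof}
Let $u_{j,t,\nu}$ and $g_{j,t}$ be given by Lemma~\ref{lem:polygon} for the set $A_{j,t}$. Define
\[
F_t(x)=\max_{\nu\in[2K+1]}\ \sum_{j=1}^m\langle u_{j,t,\nu},y_{j,t}\rangle,\qquad
Q=\bigcap_{j=1}^m\Gamma_j\cap\bigcap_{t=1}^p\big\{F_t\le\sqrt{1+h}\big\}.
\]
Since $\operatorname{Re}u_{j,t,\nu}>0$, we have $F_t(b_*)\le0$, and so $F_t\le2m\cdot\frac1{2m}=1$ on $W_*$. On $W_*$ we also have $z_j\le0$, so that $2(R-z_j)\ge2R\ge|x|$. Hence $W_*\subset Q$.

Fix $j$ and let $x\in W_j\cap\Gamma_j$. For $j'\ne j$ we have $2(R-z_{j'})\ge2R-\frac15$, while all coordinates of $x$ are at most $R+\frac1{10}$ in absolute value. Thus $x\in\Gamma_{j'}$. Moreover, $|y_{j',t}|\le2\sqrt2\,s$, so \eqref{eq:psi} gives
\begin{equation}\label{eq:decouple}
\big|F_t(x)-\sqrt{1+q_t}\;g_{j,t}(\theta_t)\big|\le6ms=\delta Rs\le\delta\psi.
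\end{equation}

Suppose that $x\in\Pi^-_{j,a}$ with $a\in A_j$. Then $\psi\le ph$ by \eqref{eq:sphere}. By \eqref{eq:decouple} and Lemma~\ref{lem:polygon}~(ii),
\[
F_t(x)\le\sqrt{1+(1-4p\delta)h}\,(1+\delta h)+p\delta h=1+\frac h2-(p-1)\delta h+O(h^2).
\]
This is less than $\sqrt{1+h}$ for small $h$, which proves the first inclusion.

Conversely, suppose that $x\in Q\cap W_j$. Since $\delta\psi\le\delta p\le1/48$, squaring the bound that follows from \eqref{eq:decouple} gives
\[
(1+q_t)\,g_{j,t}(\theta_t)^2\le\big(\sqrt{1+h}+\delta\psi\big)^2\le1+h+3\delta\psi.
\]
As $g_{j,t}\ge1$, summation over $t$ yields $\psi\le ph+3p\delta\psi$, so $\psi\le\frac43ph$. Therefore
\[
(1+q_t)\,g_{j,t}(\theta_t)^2\le1+(1+\eta)h\qquad\text{for all }t.
\]
In particular $q_t\le(1+\eta)h$. Since $q_1+\dots+q_p\ge0$, also $q_t\ge-2ph$, and hence $g_{j,t}(\theta_t)\le1+O(h)$. For small $h$ this is below the bound in Lemma~\ref{lem:polygon}~(iii). So for every $t$ there is $a_t\in A_{j,t}$ with $|\theta_t-a_t\ell|\le(1+\delta)w$, which proves the second inclusion.
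\end{proof}

The cap $W_*$ leaves room for further copies of the construction.

\begin{proof}[Proof of Proposition~\ref{pro:grid}]
Let $\phi\colon\Sigma\setminus\{b_*\}\to\R^d$ be the stereographic projection from $b_*$, followed by a similarity chosen so that $\phi(\Sigma\setminus W_*)$ is the open ball inscribed in $[0,1]^d$. The half-spaces of Lemma~\ref{lem:polyhedron} delete from $\Sigma$ open caps disjoint from $W_*$, and $\phi$ maps these caps to open balls inside $(0,1)^d$.

The compact set $[0,1]^d\setminus\phi(W_1\cup\dots\cup W_m)$ is disjoint from the closed set $Z=\{\phi(b_1),\dots,\phi(b_m)\}+\Z^d$. Cover it by finitely many open balls having positive distance from $Z$, and call them fillers. Their number $J$ depends only on $d,p,m$. By Lemma~\ref{lem:cells}, for small $h$ no integer translate of a filler meets an integer translate of a set $\phi(\Pi^+_{j,a})$.

Divide $[0,M]^d$ into $M^d$ unit cubes and translate the sets $\phi(\Pi^\pm_{j,a})$ into each of them. This gives $T=mM^d$ grids of cells. Now shrink by the factor $1/(2dM)$ and apply the standard inverse stereographic projection $\R^d\to\Sp^d$. We define $E^\pm_{j,a}$, $j\in[T]$, to be the images of the cells.

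The Jacobian of $\phi$ is continuous and depends only on the distance from $b_*$, so it has the same value at $b_1,\dots,b_m$. The Jacobian $(2/(1+|x|^2))^d$ of the inverse projection varies on $[0,\frac1{2d}]^d$ by a factor of at most $e^{1/4}$. Since $2e^{1/4}<3$, Lemma~\ref{lem:cells} gives (i) for a suitable $\kappa$ and all small $h$.

To prove (ii), we work in $\R^d$ before the shrinking. For each unit cube, apply Lemma~\ref{lem:polyhedron} to the $m$ boxes belonging to it, and delete the corresponding translates of the resulting balls and of the fillers. Also delete the $2d$ open half-spaces covering the complement of $[0,M]^d$, and the exterior of a large ball together with the point at infinity.

A remaining point lies in one of the unit cubes. Because of the fillers, it lies in the translate of some $\phi(W_j)$ in that cube. By Lemma~\ref{lem:polyhedron} it belongs to a selected outer cell. On the other hand, a selected inner cell avoids the balls of its own cube by the same lemma. It avoids the balls of other cubes, since each of them lies in the interior of its cube. It also avoids the fillers and the sets deleted outside $[0,M]^d$.

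All deleted sets become open caps on $\Sp^d$. Their number is at most
\[
M^d\big(p(2K+1)+2dm+J\big)+2d+1\le3pKM^d,
\]
provided that $K\ge K_0$ and $K_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume first that $k\ge C_d$ and $n\ge C_dk$ with $C_d$ large, and put $\Lambda=\ln(n/k)$. We claim that for every pair $(p,m)$ as in \eqref{eq:admissible},
\begin{equation}\label{eq:general}
n\cdot\disp_{\cL_k}(n,d)\ge\frac{c\,mk}{p\,2^p}\,\min\Big\{\Big(\frac k{6p}\Big)^{p-1},\ \frac\Lambda d\Big\}.
\end{equation}
Choose
\[
M=\max\Big\{1,\Big\lfloor\Big(\frac{k}{6p\Lambda}\Big)^{1/d}\Big\rfloor\Big\},\qquad
K=\Big\lfloor\frac{k}{3pM^d}\Big\rfloor,\qquad
\rho=\min\Big\{\frac12,\frac{\Lambda}{40dK^{p-1}}\Big\}.
\]
Then
\begin{equation}\label{eq:K}
\frac k{6p}\le KM^d\le\frac k{3p},\qquad\min\Big\{\frac k{6p},\Lambda\Big\}\le K\le2^{d+1}\Lambda.
\end{equation}
Define $h$ by requiring that the number $v$ in Proposition~\ref{pro:grid} equals $\rho/(2n)$. As $M^d\le k$, we have $h^{d-p/2}\le e^{-\Lambda}/\kappa$. If $C_d$ is large enough, it follows that
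\[
h\le h_0,\qquad K\ge\max\{2,K_0\},\qquad\ln N\ge\frac{\Lambda}{5d},\qquad N>(4pK)^2.
\]
So Proposition~\ref{pro:grid} and Lemma~\ref{lem:box} apply with these parameters.

Let $P\subset\Sp^d$ have at most $n$ points. After a uniformly random rotation of $P$, the expected number of its points in $\bigcup_{j,a}E^+_{j,a}$ is at most $nvTN^p=\rho TN^p/2$. Dispersion is invariant under rotations, so we may assume that this bound holds for $P$ itself. Then the set
\[
G_j=\{a\in[N]^p\colon E^+_{j,a}\cap P\ne\emptyset\}
\]
has at most $\rho N^p$ elements for at least half of the indices $j\in[T]$. For these $j$, let $A_j$ be a box disjoint from $G_j$ as in Lemma~\ref{lem:box}. For the other $j$, let $A_j$ be empty. Proposition~\ref{pro:grid} gives a set $L\in\cL_k$ with $L\cap P=\emptyset$ and
\[
n\,\sigma(L)\ge n\cdot\frac T2\Big(\frac K2\Big)^p\,\frac v3=\frac{m\cdot KM^d\cdot\rho K^{p-1}}{12\cdot2^p}.
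\]
By \eqref{eq:K} and the choice of $\rho$, this proves \eqref{eq:general}.

For (i), take $p=2$ and $m=\max\{1,\lfloor(d+1)/5\rfloor\}\ge d/8$. This pair satisfies (b) if $d=3$ and (a) if $d\ge4$. For (ii), take $p=\lceil d/2\rceil$ and $m=1$, which satisfies (a) for even $d$ and (b) for odd $d$. Finally, if $k<C_d$ or $n<C_dk$, then (ii) follows from \eqref{eq:trivial}.
\end{proof}

\section{Dispersion bounds via inner approximations}\label{sec:upper}

In this section $d,k\ge2$. Each cap has about $d$ parameters, and rounding all of them with a precision of order $\gamma$ leads to the term $dk\ln(1/\gamma)$. The next lemma shows that, after a suitable normalization, a precision of order $\gamma^{2/d}$ is enough. This removes the factor $d$.

\begin{lem}\label{lem:flow}
Let $f_1,\dots,f_k$ be non-constant affine functions on $\R^{d+1}$. Suppose that $L=\{x\in\Sp^d\colon f_i(x)\ge0\text{ for all }i\}$ satisfies $\sigma(L)\ge\gamma>0$ and that $\max_Lf_i=1$ for all $i$. Then
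\[
\sigma\big(\{x\in L\colon f_i(x)\ge\tau\text{ for all }i\}\big)\ge\frac34\,\sigma(L),\qquad\text{where }\ \tau=\frac{c\,\gamma^{2/d}}{d\,k^7}.
\]
\end{lem}

\begin{proof}
We push $L$ away from its boundary by a flow on the sphere. Let $Q=\{x\in\R^{d+1}\colon f_i(x)\ge0\text{ for all }i\}$, and let $\pr$ be the nearest point map onto $Q$, which is $1$-Lipschitz. For each $i$ choose a maximizer of $f_i$ on $L$, and let $z$ be the average of these $k$ points. Then $z\in Q$, $|z|\le1$ and $f_i(z)\ge1/k$ for all $i$. Define
\begin{gather*}
u(x)=\pr(2x),\qquad\alpha(x)=\langle u(x)-x,x\rangle,\qquad\beta(x)=\langle x-z,x\rangle,\\
Y(x)=\alpha(x)\,(z-x)+\beta(x)\,(u(x)-x).
\end{gather*}
On the ball $\{|x|\le3\}$ these maps are bounded and Lipschitz with an absolute constant $C_0\ge1$. Since $\langle Y(x),x\rangle=0$, the field $Y$ generates a flow $x\mapsto x_t$ on $\Sp^d$. By Gronwall's inequality, the flow map and its inverse are $e^{C_0t}$-Lipschitz. For $0\le t\le t_0:=1/(20C_0d)$ they therefore change $\sigma$ by a factor of at most $e^{C_0dt}<1.1$.

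\smallskip
\emph{Step 1: the size of $\alpha$.} For $x\in Q$, the projection inequality $\langle2x-u(x),x-u(x)\rangle\le0$ reads
\begin{equation}\label{eq:alpha}
\alpha(x)\ge|x-u(x)|^2 .
\end{equation}
Let $F$ be the affine hull of the face of $Q$, possibly $Q$ itself, that contains $u(x)$ in its relative interior. Then $u(x)$ is the orthogonal projection of $2x$ onto $F$. Let $o_F$ be the point of $F$ nearest to the origin, and let $x'$ be the orthogonal projection of $x$ onto $F-o_F$. Then $u(x)=o_F+2x'$. As $x-x'-o_F$ is orthogonal to $x'$,
\[
|x-u(x)|=|(x-x'-o_F)-x'|=|(x-x'-o_F)+x'|=|x-o_F|.
\]
Each flat $F$ is an intersection of at most $d+1$ of the hyperplanes $\{f_i=0\}$, so there are at most $(k+1)^{d+1}\le k^{3d}$ such flats. Put $r=\gamma^{1/d}/(20k^3)$, and let $Z$ be the set of points of $\Sp^d$ within distance $r$ of some $o_F$. It is covered by $k^{3d}$ caps of geodesic radius $\pi r$. By \eqref{eq:V} and \eqref{eq:alpha},
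\begin{equation}\label{eq:Z}
\sigma(Z)\le(\pi/20)^d\gamma\le\gamma/40,\qquad\alpha\ge r^2\ \text{ on }L\setminus Z.
\end{equation}

\smallskip
\emph{Step 2: trajectories starting in $L$ stay in $L$.} Let $x\in\Sp^d$ and $e(x)=x-\pr(x)$, so that $e$ is the gradient of $\frac12|e|^2$. For every $y\in Q$ we have $\langle e(x),y-x\rangle\le0$. Further, $\beta(x)\ge0$, and $\alpha(x)\ge-C_0|e(x)|$ because $\alpha(\pr(x))\ge0$ by \eqref{eq:alpha}. Hence $\langle e(x),Y(x)\rangle\le2C_0|e(x)|^2$. By Gronwall's inequality, $e(x)=0$ implies $e(x_t)=0$ for all $t\ge0$.

\smallskip
\emph{Step 3: the gain along a trajectory.} On $L$ we have $|u(x)-x|\le1$, so $0\le\alpha\le1$ and $0\le\beta\le2$. Since $f_i$ is affine and non-negative on $Q$, for $x\in L$ we get
\[
\frac{\mathrm d}{\mathrm dt}f_i(x_t)=\alpha(x_t)\big(f_i(z)-f_i(x_t)\big)+\beta(x_t)\big(f_i(u(x_t))-f_i(x_t)\big)\ge\frac{\alpha(x_t)}k-3f_i(x_t).
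\]
By Fubini's theorem and Markov's inequality, the points whose trajectories spend more than half of the time interval $[0,t_0]$ in $Z$ have measure at most $2.2\,\sigma(Z)\le\sigma(L)/10$. For all other $x\in L$ and all $i$, \eqref{eq:Z} gives
\[
f_i(x_{t_0})\ge\frac{e^{-3t_0}}k\int_0^{t_0}\alpha(x_t)\dd t\ge\frac{r^2t_0}{4k}=:\tau.
\]
The corresponding points $x_{t_0}$ form a set of measure at least $0.9\,\sigma(L)/1.1\ge\frac34\sigma(L)$.
\end{proof}

If $L$ is thin, the normalization $\max_Lf_i=1$ can make the coefficients of $f_i$ very large. One change of basis deals with this for all $k$ functions at once.

\begin{lem}\label{lem:approx}
For every $\gamma\in(0,1)$ there is an inner approximation $\cN$ at level $\gamma$ with
\[
\ln|\cN|\le C_1(k+d)\Big(\ln\frac1\gamma+d\ln(dk)\Big).
\]
\end{lem}

\begin{proof}
Let $L\in\cL_k$ with $\sigma(L)\ge\gamma$. Hyperplane sections of $\Sp^d$ have measure zero, so we can write $L$ as in Lemma~\ref{lem:flow}. Put $D=d+2$ and identify $a\in\R^D$ with the affine function $x\mapsto\langle a,(x,1)\rangle$, which is bounded by $\sqrt2\,|a|$ on $\Sp^d$. The formula $\|f\|_L^2=\sigma(L)^{-1}\int_Lf^2\dd\sigma$ defines a second Euclidean norm on $\R^D$.

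Choose a basis $g_1,\dots,g_D$ that is orthonormal for $\|\cdot\|_L$ and orthogonal in the usual sense. Put $\mu_j=|g_j|$, ordered so that $\mu_1\ge\dots\ge\mu_D\ge1/\sqrt2$. By Markov's inequality,
\[
L'=\Big\{x\in L\colon\sum_jg_j(x)^2\le4D\Big\}\qquad\text{satisfies}\qquad\sigma(L')\ge\frac34\sigma(L).
\]

\emph{Step 1: we show that}
\begin{equation}\label{eq:mu}
\mu_1\cdots\mu_D\le D^{3D}\gamma^{-2}.
\end{equation}
A unit vector $f\in\R^D$ satisfies $\sigma(\{x\colon|f(x)|\le s\})\le4s\sqrt d$ for all $s>0$. If its linear part has length at least $1/2$, this follows from the bound on the marginal density. Otherwise $|f(x)|>1/3$ on $\Sp^d$ and the inequality is trivial. Taking $f=g_1/\mu_1$ and $s=2\sqrt D/\mu_1$, we get $\mu_1\le11D/\gamma$.

Next, let $B\subset\R^D$ be the rectangular box given by $|\langle g_j,\cdot\rangle|\le2\sqrt D$ for all $j$. Its sides are $4\sqrt D/\mu_j$. The set $\{t(x,1)\colon x\in L',\ 0\le t\le1\}$ lies on the boundary of the convex body $B\cap\{(y,t)\colon|y|\le t\}$. Its projection to $\R^{d+1}$ has volume $\sigma(L')$ times that of the unit ball, which is at least $\frac34\gamma\,(2/\sqrt D)^{D-1}$. Surface area of convex bodies is monotone under inclusion, so
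\[
\frac34\,\gamma\Big(\frac2{\sqrt D}\Big)^{D-1}\le\vol_{D-1}(\partial B)\le2D\prod_{j\ge2}\frac{4\sqrt D}{\mu_j}.
\]
Thus $\mu_1\cdots\mu_D\le15D(2D)^D\gamma^{-2}$, and \eqref{eq:mu} follows since $D\ge4$.

\smallskip
\emph{Step 2: rounding.} Let $\tilde g_j$ be a point of $\frac1{2D}\Z^D$ nearest to $g_j$, and put $G(x)=(\tilde g_1(x),\dots,\tilde g_D(x))$. Since $|\tilde g_j-g_j|\le1/(4\sqrt D)$, the vectors $G(x)$ and $(g_j(x))_j$ are at distance at most $1/2$ for all $x\in\Sp^d$. It follows that $|G|\le3\sqrt D$ on $L'$, and that $\|\langle\lambda,G\rangle\|_L\ge|\lambda|/2$ for all $\lambda\in\R^D$. In particular the $\tilde g_j$ form a basis. As $\|f_i\|_L\le1$, we have $f_i=\langle\lambda_i,G\rangle$ with $|\lambda_i|\le2$.

Let $\tau$ be as in Lemma~\ref{lem:flow}. Fix a $\tau/(6\sqrt D)$-net in the ball of radius $2$ in $\R^D$ with at most $(25\sqrt D/\tau)^D$ points, and let $\tilde\lambda_i$ be a point of this net nearest to $\lambda_i$. Define
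\[
\tilde L=\big\{x\in\Sp^d\colon|G(x)|\le3\sqrt D,\ \ \langle\tilde\lambda_i,G(x)\rangle\ge\tau/2\ \text{ for all }i\big\}.
\]
Where $|G|\le3\sqrt D$, we have $|f_i-\langle\tilde\lambda_i,G\rangle|\le\tau/2$. Hence $\tilde L\subset L$, and $\tilde L$ contains every $x\in L'$ with $\min_if_i(x)\ge\tau$. By Lemma~\ref{lem:flow}, $\sigma(\tilde L)\ge\sigma(L)/2$. So the sets $\tilde L$ form an inner approximation at level $\gamma$.

\smallskip
\emph{Step 3: counting.} The vectors $a_j=2D\tilde g_j\in\Z^D\setminus\{0\}$ satisfy $\|a_j\|_\infty\le3D\mu_j$. By \eqref{eq:mu}, $\prod_j\|a_j\|_\infty\le I:=D^{5D}\gamma^{-2}$. At most $2D(3l)^{D-1}$ integer vectors have maximum norm $l\ge1$. So the number of possible maps $G$ is at most
\[
\sum_{a_1,\dots,a_D\ne0}\Big(\frac{I}{\prod_j\|a_j\|_\infty}\Big)^{D+1}\le I^{D+1}\Big(2D\,3^{D-1}\sum_{l\ge1}l^{-2}\Big)^D\le I^{D+1}6^{D^2}.
\]
The logarithm of this number is at most $Cd\,(\ln(1/\gamma)+d\ln d)$. The logarithm of the number of choices for $\tilde\lambda_1,\dots,\tilde\lambda_k$ is at most
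\[
kD\ln\frac{25\sqrt D}{\tau}\le Ck\Big(\ln\frac1\gamma+d\ln(dk)\Big).
\]
Adding the two estimates completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\gamma=2(C_1+1)(k+d)(\ln n+d\ln(dk))/n$, with $C_1$ from Lemma~\ref{lem:approx}. We may assume that $\gamma<1$. Since $\gamma\ge1/n$, the lemma gives $\ln|\cN|\le n\gamma/2-\ln n$, and the result follows from \eqref{eq:union}.
\end{proof}

For Proposition~\ref{pro:upper} we round each cap with a precision that depends on its radius, and use that the order of the caps is irrelevant.

\begin{proof}[Proof of Proposition~\ref{pro:upper}]
Let $\gamma\in(0,1)$. Define $\varphi_0$ by $V(\varphi_0)=\gamma/(4k)$, and put $\zeta=\gamma/(48d)$ and $\eps_j=2^j\zeta\varphi_0$. For each $j\ge0$ with $4^j\varphi_0\le\pi$, fix a geodesic $\eps_j$-net with at most $2(\pi/\eps_j)^d$ points.

Let $L$ be the complement of a union of at most $k$ open caps, with $\sigma(L)\ge\gamma$. First increase all radii smaller than $\varphi_0$ to $\varphi_0$. This costs measure at most $\gamma/4$. Now say that a cap is of class $j$ if its radius $\varphi$ lies in $[4^j\varphi_0,4^{j+1}\varphi_0)$. Move its center to a nearest point of the $\eps_j$-net, and replace its radius by the multiple of $\eps_j$ in $[\varphi+\eps_j,\varphi+2\eps_j)$. The new cap contains the old one, and it is contained in the cap of radius $\varphi+3\eps_j$ around the old center. By Lemma~\ref{lem:parallel}, applied to each class, the total cost of this rounding is at most
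\[
\sum_{j\ge0}\big((1+3\zeta2^{-j})^d-1\big)\le12d\zeta=\frac\gamma4.
\]
So the complements of the rounded unions form an inner approximation $\cN$ at level $\gamma$.

In class $j$ there are at most $5\cdot2^j/\zeta$ rounded radii. Also $\varphi_0^{-d}\le4k/\gamma$ by \eqref{eq:V}. As $d\ge2$, the number of all rounded caps is at most
\[
\sum_{j\ge0}2\Big(\frac{\pi}{2^j\zeta\varphi_0}\Big)^d\,\frac{5\cdot2^j}{\zeta}\le k\Big(\frac{Cd}\gamma\Big)^{d+2}=:S.
\]
A set with at most $S$ elements has at most $(eS/k)^k$ subsets of size at most $k$. Hence $\ln|\cN|\le2dk\ln(C_1d/\gamma)$ with some $C_1\ge6$. Take $\gamma=C_1dk\ln(en/k)/n$, which we may assume to be less than $1$. Then $C_1d/\gamma\le n/k$, and the right-hand side of \eqref{eq:union} is at most $(en/k)^{-dk}\le1/n$.
\end{proof}

\section{Proofs of the remaining statements}\label{sec:rest}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
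Let $\ln n\le k\le n^{1/d}$, with $n$ large in terms of $d$. Then $k\ge\max\{d,C_d\}$ and $n/k\ge n^{2/3}\ge C_d$. Since $dk\ge\ln n$ and $\ln(n/k)\ge\frac23\ln n$, the lower bound follows from Theorem~\ref{thm:lower}~(i). Since $k+d\le2k$ and $d\ln(dk)\le d\ln d+\ln n\le2\ln n$, the upper bound follows from Theorem~\ref{thm:upper}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Under the assumption on $k$, the minimum in Theorem~\ref{thm:lower}~(ii) equals $k\ln(en/k)$. The upper bound is Proposition~\ref{pro:upper}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:simplex}]
Let $P\subset\Sp^d$ be finite, and let $L\in\cL_k$ have positive measure and avoid $P$. Intersecting the corresponding half-spaces with $[-2,2]^{d+1}$, write $L=Q\cap\Sp^d$ for a $(d+1)$-dimensional polytope $Q$ with at most $k+2d+2$ facets. A small generic inward shift of the facets makes $Q$ simple and decreases $\sigma(L)$ by an arbitrarily small amount. By the upper bound theorem \cite{McM70}, $Q$ has at most $C_dk^{\lfloor(d+1)/2\rfloor}=C_dk^{\lceil d/2\rceil}$ vertices. Since $Q$ is simple, its barycentric subdivision has $(d+1)!$ simplices for each vertex. Each simplex has $d+2$ facets and avoids $P$, so it meets $\Sp^d$ in a set of measure at most $\disp_{\cL_{d+2}}(P)$. Summing over the simplices, and taking the supremum over $L$ and the infimum over $P$, completes the proof.
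\end{proof}

\end{document}
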